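# Consistent Weighted Sampling with a Nearly Optimal Number of Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many shared random bits must be read to sample from weighted sets so that, for all weightings $S$ and $T$,

$$\Pr[\mathit{sample}(S)=\mathit{sample}(T)]=\frac{\sum_x\min(S(x),T(x))}{\sum_x\max(S(x),T(x))}.\tag{1}$$

For $n$ non-zero weights, Manasse, McSherry and Talwar achieved (1) with $O(n)$ expected time and $O(n)$ expected bits. We keep exactness, linear expected time and independence from the sizes of the weights, and read only $2n+O(\log^2 2n)$ bits in expectation. We prove that the constant 2 is optimal over an infinite universe.

Over a universe of $D$ elements, a variant reads $O(\sqrt D\log D)$ bits in expectation on every input, even when all $D$ weights are non-zero. Every exact sampler needs $\Omega(\sqrt{D/\log D})$ on some input. For $k\le D$ independent samples, the worst-case cost is $\sqrt{kD}$ up to polylogarithmic factors. The algorithms assume random access to a shared table of fair bits and unit-cost real arithmetic.

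## 1 Introduction

A sampler is consistent when parties who hold similar sets, and who share only their randomness, tend to draw the same sample. For unweighted sets, min-wise hashing [2] does this by giving each element a random hash value and keeping the element with the least one. Two sets then agree with probability equal to their Jaccard similarity.

Manasse, McSherry and Talwar [15] extended this guarantee to arbitrary non-negative weights. Their sample is a pair $(x,y)$ with $0<y\le S(x)$, and it satisfies (1). We call any such sampler *exact*. They identify reproducible randomness as the main expense of sampling, and spend a constant expected number of bits on each non-zero weight.

Later exact algorithms for unrestricted weights are faster, especially when many samples are wanted, but they still draw random values for every non-zero weight. This may look unavoidable, since even the lightest element must be selected with exactly the right probability.

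We show that it is unavoidable in an infinite universe, where the price is asymptotically two bits per weight. In a universe of size $D$ it is avoidable: about $\sqrt D$ bits suffice for any weighting, and about that many are sometimes necessary.

Our algorithms give each element a random *class*, which limits how good its hash values can be at all weights at once. Finding a class costs about two bits, and for most elements nothing further is read. In a finite universe, the elements of the rarest classes can also be listed directly. A light element missing from that list is discarded without reading any bit of its own.

### 1.1 Applications

**Similarity sketches.** A sketch usually holds $k$ independent samples. Our two bits per weight pay for all of them together: if $k\le n/\log^5 n$, the whole sketch takes $O(n)$ time and $(2+o(1))n$ bits in expectation, whatever the weights.

**Dense distributions.** Histograms, fractional solutions of linear programs and output distributions of mechanisms often have full support. Here the randomness for one sample falls from order $D$ to order $\sqrt D\log D$. If the weights are already summed, sorted and indexed, the running time falls likewise (Section 2.3).

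### 1.2 Previous Work

Active indices are due to Gollapudi and Panigrahy [9]. From [15] we take the idea of deriving a hash value from the next active index above the weight, and the idea of reading a random number only until its first unfavourable digit. Their parallel scheme does the latter separately for every weight and every sample.

Ioffe [12] obtained worst-case constant time per weight and sample, using five uniform reals. He spaces the active indices evenly on a logarithmic scale. We also use a periodic arrangement, but with a period that is known exactly after finitely many bits, so that the precision we need does not grow with the weight.

For $k$ samples, Haeupler, Manasse and Talwar [10] use a constant number of hash evaluations per element, at the price of bias. Ertl [8] and Christiani [6] produce exact independent samples from Poisson processes, and hash every non-zero element. Christiani's expected time is $O(k\log k+n\log(W+1/W))$ for total weight $W$. Our time does not depend on $W$, but its term in $k$ has more logarithmic factors.

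Shrivastava's rejection sampler [17] can use few random values on favourable inputs. It needs upper bounds $m_x$ on the weights in advance, and makes $\sum_x m_x/W$ expected trials per sample. For arbitrary probability vectors this is $D$. Our list of rare elements plays a role similar to his sequence of trials.

Seed length is a different measure from ours. Exactly min-wise independent families have size exponential in $D$ [3], so short seeds, such as those of [5], give only approximate guarantees. We keep exactness and count the bits that a given input causes us to read.

## 2 Main Result

The shared randomness is a table of independent fair bits, addressed by tuples of integers. Given the table, an algorithm is deterministic, and it must halt almost surely. Reading a bit, real arithmetic, $\exp$, $\ln$ and rounding take unit time. The universe is $[D]=\{0,\dots,D-1\}$ with $D\ge2$, or $\mathbb N$. The input lists the $n\ge1$ non-zero weights, whose sum is $W$. We write $\log$ for $\log_2$.

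No finite number of bits determines a uniform real $y$. As in [12], we therefore return a sample by its *name* $(x,m)$, where the integer $m$ and the table determine $y$. Two samples from the same sampler are equal exactly when their names are.

Put
$$\kappa=\log 2k,\qquad \nu=\log 2n,\qquad \Delta=k\kappa^2\nu^2 .$$

**Theorem 1.** *Let $k\ge1$. In each of the following settings there are $k$ independent exact samplers that can be evaluated together in expected time $O(n+\Delta)$.*

*(a) Over the universe $\mathbb N$, the expected number of bits read is at most $2n+O(\Delta)$.*

*(b) Over the universe $[D]$, for any chosen $\varepsilon\in(0,1]$, it is at most*
$$\min\{(2+\varepsilon)n,\ O(Q)\}+O(\Delta),\qquad\text{where } Q=\sqrt{k\kappa D/\varepsilon}\,\log D .$$

*The implied constants are absolute. In particular, they do not depend on the weights.*

For $k=1$ the expected time is $O(n)$. Section 3 proves the corresponding lower bounds.

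We establish exactness through the two conditions of [15].

1. **Uniformity:** $\mathit{sample}(S)$ is uniform on $\{(x,y):0<y\le S(x)\}$.
2. **Consistency:** if $T\le S$ pointwise and $\mathit{sample}(S)=(x,y)$ with $y\le T(x)$, then almost surely $\mathit{sample}(T)=(x,y)$.

**Lemma 1** ([15]). *A uniform and consistent sampler is exact.*

**Proof:** Let $(x,y)$ be the sample of $\max(S,T)$. If $y\le\min(S(x),T(x))$, both $S$ and $T$ return it. Otherwise one of them returns it and the other cannot. Uniformity gives (1). ∎

### 2.1 Algorithm Definition

For each element $x$ and each $j\in\{1,\dots,k\}$ we define an independent *ladder*, consisting of active indices and their hash values. We first give the law of a ladder, and then explain how to generate the ladders so that little of them needs to be seen.

#### 2.1.1 Index Production

Consider the dyadic intervals $I=(a,b]=(i2^{-d},(i+1)2^{-d}]$ with integers $i,d\ge0$. Call $d$ the depth. Let $\theta_I=0$ at depth zero, and otherwise let $\theta_I=e^{-b'}$, where $b'$ is the right endpoint of the parent of $I$. Set $H_I=e^{-b}-\theta_I\ge0$. By telescoping,
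$$\sum_{I\ni g}H_I=e^{-g}\qquad(g>0).\tag{2}$$

Choose $I$ with probability $H_I\int_I g\,dg=H_I(b^2-a^2)/2$. By (2), these probabilities sum to $\int_0^\infty ge^{-g}dg=1$. Put $\lambda=a+b$, and choose $r\in(a,b)$ and $\phi\in(0,\lambda)$ uniformly and independently. The active indices are
$$y_{2i}=e^{\phi+i\lambda},\qquad y_{2i+1}=e^{\phi+r+i\lambda}\qquad(i\in\mathbb Z).$$
On the logarithmic scale the gaps alternate between $r$ and $\lambda-r$, each of which is uniform on $I$. Representing a real variable by a discrete prefix and a uniform tail is a standard device in exact sampling; see [13].

#### 2.1.2 Hash Production

Independently choose $c>0$ with density $ce^{-c}$. For a weight $s$ with $y_m\le s<y_{m+1}$, define
$$y(s)=y_m,\qquad t(s)=c/y_{m+1}.$$
Up to a monotone transformation, this is the hash of [15, 12]. Sampler $j$ selects the element $x$ in the support whose $j$th ladder has the least $t(S(x))$. Its sample is $(x,y(S(x)))$, with name $(x,m)$.

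The *level* of a ladder is
$$L=\ell_1+\ell_2\ge1,\qquad \ell_1=\lceil b\rceil,\qquad \ell_2=\max(0,-\lfloor\ln c\rfloor).$$
Since $y_{m+1}\le se^{\ell_1}$ and $c\ge e^{-\ell_2}$,
$$t(s)\ge e^{-L}/s\qquad\text{for every }s>0.\tag{3}$$

For integers $l\ge1$, (2) gives $\Pr[\ell_1\ge l]=\int_{l-1}^\infty ge^{-g}dg=le^{1-l}$. Also $\mathbf E\,e^{\ell_2}\le1+e\,\mathbf E[1/c]=1+e$. Hence
$$F(l):=\Pr[L\ge l]\le\mathbf E\big[le^{1-l+\ell_2}\big]\le 11\,le^{-l}.\tag{4}$$
The value $F(l)$ can be computed in $O(l)$ time by convolution. The maximum of $k$ independent levels has tail $F_k(l)=1-(1-F(l))^k\le kF(l)$.

#### 2.1.3 Class Production

We make random choices with *coins* of known bias. A coin compares its own stream of table bits with the binary expansion of its bias, and stops at the first difference. This takes two bits in expectation. Every choice below has its own addresses, and its bias never depends on the input $S$.

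For part (b), let $h=\lceil\log(6/\varepsilon)\rceil$, and let $B$ be the largest power of two not exceeding $\max(1,\sqrt{\varepsilon D/(k\kappa)})$. Cover $[D]$ by $\lceil D/B\rceil$ disjoint buckets of $B$ consecutive integers. Each bucket receives a Poisson number $N$ of darts, with mean one, drawn by coins asking in turn whether $N\ge1,N\ge2,\dots$. The position of a dart in its bucket is given by $\log B$ table bits.

Let $P$ be the set of elements hit by a dart. By Poisson splitting, elements belong to $P$ independently, with probability $\rho=1-e^{-1/B}\in[1/(2B),1/B]$. Put $\pi=2^{-h}\rho\ge\varepsilon/(24B)$.

We can access $P$ in two ways.

- To *test* whether $x\in P$, draw $N$ for its bucket and read each dart until it first disagrees with $x$. This takes at most $4+2=6$ bits and constant time in expectation.
- To *list* $P$, read all the darts and store them by bucket. This takes $O((D/B)\log D)$ expected bits and time. Afterwards a test needs no new bits.

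For part (a), set $h=\infty$. Then $P$ is never used.

**Class**($x$)

1. Read a stream of bits belonging to $x$ until the first 1. Let $K$ be its position.
2. If $K\le h$, return $(2^{-K},\,2^{1-K}]$.
3. If $x\notin P$, return $(\pi+(1-\rho)2^{-K},\ \pi+(1-\rho)2^{1-K}]$.
4. Otherwise return $(\rho2^{-K},\,\rho2^{1-K}]$.

The expected number of bits is at most $2+6\cdot2^{-h}$. This equals $2$ in part (a) and is at most $2+\varepsilon$ in part (b).

Different elements have independent classes. The possible classes partition $(0,1]$, and each has probability equal to its length. Write $v_x$ for the left endpoint of the class of $x$. The right endpoint is at most $2v_x$, so
$$\Pr[v_x<z]\le2z\qquad(z>0).\tag{5}$$
In part (b), $x\notin P$ implies $v_x\ge\pi$.

#### 2.1.4 Deferred Evaluation

We generate the ladders of $x$ from its class in three stages.

*The largest level.* Draw $M_x$ with the law of $\max\{l:V\le F_k(l)\}$, where $V$ is uniform on the class of $x$. Asking in turn whether $M_x\ge2,3,\dots$ uses $M_x$ coins. Unconditionally $V$ is uniform on $(0,1]$, so $M_x$ is distributed as the maximum of $k$ independent levels. Note that $v_x\ge F_k(l)$ forces $M_x<l$.

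*The individual levels.* Place the $k$ ladders at the leaves of a balanced binary tree. Each node is labelled with the largest level below it, starting with $M_x$ at the root. Given a label $M$, draw the two children's labels from their conditional law under independent leaf levels. There are $2M-1$ possibilities, whose probabilities follow from $F$, so $O(M)$ coins suffice.

To find all ladders of level at least $\Lambda$, expand only the nodes with label at least $\Lambda$. Charge each such node to a leaf attaining its label. A ladder of level $L\ge\Lambda$ is charged $O(\kappa L)$ coins.

*A ladder of known level $L$.* First draw $(\ell_1,\ell_2)$ given their sum, using at most $L$ coins. To draw $I$, start at $(\ell_1-1,\ell_1]$ and repeatedly stop, move to the left child or move to the right child. The biases take constant time to compute, because an interval $I'$ and its descendants have total probability $\int_{I'}g(e^{-g}-\theta_{I'})\,dg$. The terms of (2) of depth greater than $d$ sum to at most $2^{-d}e^{-g}$. So the walk passes depth $d$ with probability at most $2^{-d}$.

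If $\ell_2>0$, then $\lfloor\ln c\rfloor=-\ell_2$. Otherwise draw $\lfloor\ln c\rfloor$ by trying $0,1,2,\dots$ in turn. Finally, generate $\phi/\lambda$, $(r-a)/(b-a)$ and the fractional part of $\ln c$ one binary digit at a time. The digits of the first two are fair. The biases for the third come from the distribution function $1-(1+c)e^{-c}$.

We *expose the ladder to precision $\beta$* by stopping after $\beta$ digits of each. This uses $O(L+\beta+G)$ coins, where $G$ counts the steps of the walk and of the search for $\lfloor\ln c\rfloor$. Conditional on the levels, $G$ has second moment $O(1)$. Since $\lambda\le2L$ is known exactly,
$$\text{every }\ln y_m\text{ and every }\ln(c/y_m)\text{ is then known to within }4L2^{-\beta}.\tag{6}$$
This error does not grow with $|m|$.

Each stage samples the correct conditional law. Thus the complete ladders are independent and have the law given in Sections 2.1.1 and 2.1.2. Apart from tabulating $F$, the bounds on coins also bound the arithmetic.

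#### 2.1.5 Algorithm

Let $p_x=\max(S(x)/W,1/n)$ on the support, so that $\sum_xp_x\le2$. Let $C\ge1$ be a sufficiently large absolute constant. Call the input *dense* if we are in part (b) and $n>CQ$. Everything generated is remembered between rounds.

**ConsistentSamples**($S$)

1. If the input is dense, list $P$ and find the classes of its members in the support. Otherwise find the class of every element in the support.
2. For $i=1,2,\dots$:
   - (a) Set $u=\ln k+2i$, $\ \beta=2\lceil\log(kn^2)\rceil+4i$, and $\Lambda_x=\max(1,\lceil\ln(1/(up_x))\rceil)$.
   - (b) If the input is dense, find the class of every *heavy* element, meaning one with $F_k(\Lambda_x)>\pi$.
   - (c) *Open* each $x$ whose class is known and has $v_x<F_k(\Lambda_x)$. That is, draw $M_x$ and find the ladders of $x$ with level at least $\Lambda_x$. These are the *candidates*.
   - (d) Expose the candidates to precision $\beta$. For each, locate $S(x)$ among the approximate active indices.
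   - (e) Check whether the error bounds (6) certify the index $m$ of every candidate. Check also whether they certify, for every $j$, that one candidate for sampler $j$ has hash below $u/W$ and below all other candidates for $j$. If both checks pass, return the names of these $k$ winners.

### 2.2 Proof of Correctness

**Lemma 2.** *For fixed $s>0$, the variables $\ln(s/y_m)$ and $\ln(y_{m+1}/s)$, where $y_m\le s<y_{m+1}$, are independent exponentials of rate one. Consequently $y(s)$ is uniform on $(0,s]$, $t(s)$ is exponential of rate $s$, and the two are independent.*

**Proof:** Let $o=\ln(s/y_m)$ and $g=\ln(y_{m+1}/y_m)$. Given $I$ and $r$, the value $\ln s-\phi$ is uniform modulo $\lambda$. Both gaps are uniform on $I$. So, given $I$, the pair $(o,g)$ has density
$$\frac{2}{\lambda(b-a)}=\frac2{b^2-a^2}\qquad\text{on }\{0\le o<g,\ g\in I\}.$$
Averaging over $I$ and using (2) gives density $e^{-g}$ on $\{0\le o<g\}$. This proves the first claim.

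It follows that $y_m/s$ and $U=s/y_{m+1}$ are independent uniform variables. Finally, $s\,t(s)=cU$, and $\Pr[cU>z]=\int_z^\infty(c-z)e^{-c}dc=e^{-z}$. ∎

For uniformity, the least of independent exponentials with rates $S(x)$ belongs to $x$ with probability $S(x)/W$. The accompanying $y$ is uniform and independent of the hashes.

For consistency, lowering a weight cannot lower its hash. Lowering the winner's weight to a value that is still at least $y$ changes neither its index nor its hash. By Lemma 1, each sampler is exact. The $k$ samplers use independent ladders, so they are independent.

It remains to check that the algorithm returns these samples. An element whose class is unknown in step (c) is neither heavy nor in $P$, so $v_x\ge\pi\ge F_k(\Lambda_x)$. The opened elements are therefore exactly those with $v_x<F_k(\Lambda_x)$, and the candidates are exactly the ladders with $L\ge\Lambda_x$.

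Any other ladder has $1\le L\le\Lambda_x-1$, and hence $L<\ln(1/(up_x))$. By (3), its hash exceeds $up_x/S(x)\ge u/W$. It cannot beat a winner certified in step (e).

### 2.3 Use of Randomness and Time

**Lemma 3.** *Round $i$ is reached with probability $O(4^{-i})$.*

**Proof:** Consider round $i$, and put $\xi=2^{-\beta/2}\le4^{-i}/(kn^2)$. The checks in step (e) pass unless one of the following occurs among the $nk$ ladders.

- Some error bound in (6) exceeds $\xi$. Since $\mathbf EL=O(1)$, Markov's inequality bounds the probability by $O(nk\xi)$.
- Some $\ln S(x)$ is within $2\xi$ of the logarithm of one of its active indices. By Lemma 2, this has probability $O(nk\xi)$.
- The logarithm of some hash is within $4\xi$ of $\ln(u/W)$, or of the logarithm of another hash for the same sampler. The logarithm of an exponential variable has density at most one, so this has probability $O(kn^2\xi)$.
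- Some sampler has no hash below $u/W$. This has probability at most $ke^{-u}=e^{-2i}$.

The total is $O(4^{-i})$, and round $i+1$ is reached only if round $i$ fails. ∎

**Proof of Theorem 1:** Section 2.2 gave correctness. In step 2 we decide to toss each coin before reading any of its bits, and we never toss it again. The expected number of bits read there is thus at most twice the expected number of coins.

*Steps (c)–(e).* Apart from scanning the elements and the samplers, the coins and arithmetic of round $i$ are $O(X_i+Y_i)$, where
$$X_i=\sum_{x,j}\mathbf 1[L_{x,j}\ge\Lambda_x]\,(\kappa L_{x,j}+\beta+G_{x,j}),\qquad Y_i=\sum_x\mathbf 1[v_x<F_k(\Lambda_x)]\,M_x .$$
These variables are defined whether or not the round is reached, and each is a sum of independent terms.

We have $\Lambda_x=O(\nu)$ and $e^{-\Lambda_x}\le up_x$. For $\alpha\in\{0,1,2\}$, (4) and (5) therefore give
$$\mathbf E[L^\alpha;\,L\ge\Lambda_x]=O(\nu^{\alpha+1}up_x),\tag{7}$$
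$$\mathbf E[M_x^\alpha;\,v_x<F_k(\Lambda_x)]\le2kF(\Lambda_x)\Lambda_x^\alpha+k\,\mathbf E[L^\alpha;\,L\ge\Lambda_x]=O(k\nu^{\alpha+1}up_x).$$
Now use $u=O(i\kappa)$, $\beta=O(i\kappa\nu)$ and $\sum_x p_x\le2$. Each of $X_i$ and $Y_i$ has mean $O(i^2\Delta)$ and variance $O(i^3k\kappa^3\nu^3)$, and hence second moment $O(i^4\Delta^2)$. By Cauchy–Schwarz and Lemma 3, the expected cost over all rounds is
$$\sum_iO(2^{-i}i^2\Delta)=O(\Delta).$$

The scans take $O(n+k)$ expected time in total. We tabulate $F$ up to $O(\nu+L^*)$, where $L^*$ is the largest of the $nk$ levels. By (4) and a union bound, this takes expected time $O(\log^2 2nk)=O(\Delta)$.

*Classes.* If the input is not dense, the classes take $O(n)$ expected time. They take $2n$ expected bits in part (a), which completes that part. In part (b) they take at most $(2+\varepsilon)n\le3CQ$.

If the input is dense, then $\varepsilon D\ge k\kappa$, since otherwise $Q\ge D\ge n$. Hence $B=\Theta(\sqrt{\varepsilon D/(k\kappa)})$. Listing $P$ and classifying its members takes $O((D/B)\log D)=O(Q)$ expected bits. By (7), the number of heavy elements in round $i$ is at most
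$$\frac1\pi\sum_xkF(\Lambda_x)=O\!\left(\frac{ik\kappa\nu B}{\varepsilon}\right)=O(iQ).$$
By Lemma 3, all the classes together take $O(Q)$ expected bits, with a constant that does not depend on $C$. Choose $C$ at least this constant. The cost is then at most $CQ<n$, and the expected time is $O(n)$. ∎

**Remark:** In part (b), suppose we are given $n$, $W$, the weights in decreasing order, and constant-time lookup of an element. The heavy elements form a prefix of this order. On a dense input, each round need only scan that prefix and the list $P$, and the cost of this scan has second moment $O(i^2Q^2)$. The same use of Cauchy–Schwarz bounds the expected time by $O(\min(n,Q)+\Delta)$.

## 3 Lower Bounds

The lower bounds allow unlimited computation. They use only sets with unit weights, and require only that the algorithm report the selected element $w(A)$ of a set $A$. Auxiliary notation in this section is local to it.

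### 3.1 The Order Behind a Sampler

The following facts are known [4, 3]. We include a proof for our setting.

**Lemma 4.** *An exact sampler on $[D]$ almost surely determines a linear order in which $w(A)$ is the first element of $A$, for every non-empty $A$. For fixed $A$ and $i\le|A|$, the first $i$ elements of $A$ form a uniformly random $i$-subset of $A$.*

**Proof:** The events $\mathit{sample}(A)=\mathit{sample}(\{x\})$, for $x\in A$, are disjoint and have probability $1/|A|$ each. So $w(A)$ is uniform on $A$.

For non-empty $A'\subseteq A$, the event $\mathit{sample}(A')=\mathit{sample}(A)$ is contained in the event $w(A)\in A'$, and both have probability $|A'|/|A|$. Almost surely, then, $w(A)\in A'$ implies $w(A')=w(A)$. Repeatedly removing the selected element from $[D]$ gives the order.

An element $x$ precedes every member of a set $A'\not\ni x$ with probability $1/(|A'|+1)$. By inclusion–exclusion, these numbers determine the law of the set of members of $A$ that follow $x$. That law is thus the same as under a uniformly random order. The event that $A'$ is a final segment of $A$ is the disjoint union, over $x\in A'$, of the events that the members following $x$ are exactly $A'\setminus\{x\}$. Its probability is therefore also the same as under a uniformly random order. ∎

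### 3.2 Two Bits per Weight

**Theorem 2.** *For every $n\ge2$ and $\eta>0$ there is a $D_0$ with the following property. Every exact sampler on at least $D_0$ elements reads at least $2n-\eta$ bits in expectation on some set of at most $n$ elements.*

Knuth and Yao [14] showed that a coin of non-dyadic bias costs two bits. We find $n$ elements, each of which forces the algorithm to simulate such a coin on its own addresses.

**Proof:** Restrict to a finite universe of size $D_0$. We may assume that every pair costs at most $2n$ expected bits. Let $m\ge n$ be large. Each $o(1)$ below tends to zero as $m\to\infty$, at a rate that does not depend on the sampler.

*Separating the addresses.* Fix a set $Z$ of $m$ elements. For $x\notin Z$, let $N_x$ be the number of members of $Z$ that precede $x$. Running the sampler on the pairs $\{x,z\}$ computes $N_x$ with at most $2nm$ expected reads. Abort with value zero if more than $T=2nm^2$ reads are needed, and call the result $\tilde N_x$. Then $\Pr[\tilde N_x\ne N_x]\le1/m$. As a decision tree of depth at most $T$, $\tilde N_x$ depends on a fixed set $R_x$ of fewer than $2^T$ addresses.

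The sunflower lemma [7] says that a sufficiently long list of sets of bounded size contains any prescribed number of members whose pairwise intersections all equal one set $C$. Apply it to the sets $R_x$. The conditional laws of $\tilde N_x$ given the bits in $C$ are described by at most $2^{2^T}(m+1)$ probabilities, each a multiple of $2^{-T}$. The number of such descriptions is bounded in terms of $n$ and $m$.

For $D_0$ large enough, the pigeonhole principle therefore gives a set $X$ of $m$ elements outside $Z$ with two properties. The *petals* $R_x\setminus C$, for $x\in X$, are disjoint. Given the bits in $C$, the variables $\tilde N_x$ are independent with a common law $\mu$, which depends on those bits.

*Ties are rare.* By Lemma 4, each prefix of $X\cup Z$ is a uniform subset of its size. Hoeffding's inequality for sampling without replacement [11] shows that its numbers of members from $X$ and from $Z$ differ by more than $m^{2/3}$ with probability at most $2e^{-m^{1/3}/4}$. So with probability $1-o(1)$, no run of consecutive members of $X$ in $X\cup Z$ is longer than $2m^{2/3}$.

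Elements with equal $N_x$ form such a run. Hence $\Pr[\tilde N_x=\tilde N_{x'}]=o(1)$ on average over distinct $x,x'\in X$. This probability equals $\mathbf E\sum_v\mu(v)^2$ for every pair. It is thus $o(1)$ for every pair, and the largest atom $\alpha$ of $\mu$ has $\mathbf E\alpha=o(1)$.

*Each petal costs two bits.* Fix $A\subseteq X$ of size $n$, and $x\in A$. Let $f$ be the probability that $w(A)=x$, conditional on all bits outside the petal of $x$. Those bits determine $\mu$ and $N^*=\min_{x'\in A\setminus\{x\}}\tilde N_{x'}$. Unless there is an abort or a tie, $w(A)=x$ holds exactly when $\tilde N_x<N^*$. Therefore
$$\mathbf E\,\big|f-\mu([0,N^*))\big|=o(1).$$

On an enlarged probability space, write each $\tilde N_{x'}$ as the $U_{x'}$-quantile of $\mu$, with the $U_{x'}$ independent and uniform on $(0,1)$. Let $U$ be their minimum over $A\setminus\{x\}$. Then $U-\alpha\le\mu([0,N^*))\le U$, so $\mathbf E|f-U|=o(1)$. The density of $U$ is at most $n$. For any fixed $d$, it follows that $f$ is a multiple of $2^{-d}$ with probability $o(1)$.

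With the other bits fixed, the algorithm on $A$ is a decision tree on the petal of $x$, and it selects $x$ with probability $f$. If $f$ is not a multiple of $2^{-d}$, this tree has a path with more than $d$ reads. Its expected number of reads is then at least $\sum_{i=0}^d2^{-i}=2-2^{-d}$.

Summing over the $n$ disjoint petals gives at least $n(2-2^{-d})(1-o(1))$ expected reads. Choose $d$, then $m$, then $D_0$ large enough. ∎

### 3.3 Finite Universes

**Theorem 3.** *Let $2\le n\le D$. Suppose an algorithm evaluates $k$ independent exact samplers on $[D]$, reading at most $q$ bits in expectation on every set of at most $n$ elements. Then*
$$q=\Omega\Big(\min\Big\{\frac n{\log D},\ \sqrt{\frac{kD}{\log D}}\Big\}\Big).$$
*If $n\le D^{1/2-\delta}$ with $\delta>0$, then also $q=\Omega(\delta n)$.*

We turn the algorithm into a communication protocol, as is done for data structures in [16]. We then use an information argument related to the $\sqrt D$ bound of Babai, Frankl and Simon [1] for disjointness of independent random sets.

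**Proof:** We may assume $q\le D$. On a pair of elements, each of the $2^k$ possible selections has probability $2^{-k}$, so $q\ge k$. We will show, for an absolute constant $c\in(0,1/2]$, that
$$q\ge\frac{ckD}{n}\qquad\text{or}\qquad q\log D\ge cn\log\frac{kD}{qn}.\tag{8}$$

*The protocol.* Alice holds independent uniform elements $X_1,\dots,X_n$ of $[D]$. Bob holds the table, and hence the $k$ orders of Lemma 4. For each $j$, he lets $P_j$ be a prefix of order $j$ whose length is an independent binomial variable with parameters $D$ and $1/n$. By Lemma 4, the events $x\in P_j$ are mutually independent, each with probability $1/n$.

Bob runs the algorithm on all pairs of elements. Let $R$ be the set of addresses read. These runs determine all the orders, and $\mathbf E|R|\le D^2q$.

Put $\eta=1/2000$ and $T=\lceil q/\eta\rceil$. Let $g$ be a public random function from addresses to $\lceil TD^2q/\eta\rceil$ values. Alice simulates the algorithm on $\{X_1,\dots,X_n\}$ for at most $T$ reads. For each new address $a$, she sends $g(a)$. Bob returns the bit at the first address in $R$ with that hash, or a fresh private random bit if there is none. They pad the conversation to exactly $T$ exchanges.

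Compare this with the ideal run in which addresses in $R$ receive their true bits and all others receive Bob's fresh bits. The ideal run uses a uniformly distributed table with the same $k$ orders, and it is independent of $g$. It needs more than $T$ reads with probability at most $\eta$. One of its first $T$ addresses collides under $g$ with a different address in $R$ with probability at most $\eta$. So with probability at least $1-2\eta$, Alice learns the first element of her set in every order.

*What is revealed.* Let $\Pi_0$ consist of $g$ and the messages. The players' data are independent, and they remain independent given a transcript, because each transcript defines a rectangle. The information that a transcript carries about one player's data is at most the number of bits that player sent.

Since the $P_j$ are independent, some $j$ has $I(P_j;\Pi_0)\le T/k$. Fix it and write $P=P_j$. Alice now sends her answer $w$ for sampler $j$, chosen arbitrarily if she has none. Bob replies whether $w\in P$. Alice's message is independent of $P$ given $\Pi_0$, so the extended transcript $\Pi$ satisfies
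$$I(P;\Pi)\le T/k+1=O(q/k),\qquad I(X_1,\dots,X_n;\Pi)=O(q\log D).\tag{9}$$

Let $N=\{x:\Pr[x\in P\mid\Pi]<1/(2n)\}$. A Bernoulli law of mean below $1/(2n)$ has divergence at least $1/(8n)$ from the one of mean $1/n$. Since the events $x\in P$ are independent,
$$\frac{\mathbf E|N|}{8n}\le\sum_xI(\mathbf 1[x\in P];\Pi)\le I(P;\Pi).$$
Thus $\sigma:=\mathbf E|N|/D=O(qn/(kD))$.

*Alice's elements often lie in $N$.* Let $Y=|\{i:X_i\in P\}|$. Then
$$\mathbf EY^2\le2+n/D\le3,\qquad\Pr[Y=0]\ge(1-1/n)^n\ge1/4.$$
Let $\mathcal E$ be the event $w\notin P$, which is determined by $\Pi$. As $P$ is a prefix, $\mathcal E$ is equivalent to $Y=0$ whenever Alice's answer is correct. Hence $\Pr[\mathcal E]\ge1/4-2\eta$, and Cauchy–Schwarz gives $\mathbf E[Y;\mathcal E]\le\sqrt{6\eta}$.

Put $\gamma=\frac1n\sum_i\Pr[X_i\in N]$. Given $\Pi$, each $X_i$ is independent of $P$, so
$$\mathbf E[Y;\mathcal E]\ge\frac1{2n}\sum_i\Pr[\mathcal E,\ X_i\notin N]\ge\frac{\Pr[\mathcal E]-\gamma}{2}.$$
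It follows that $\gamma\ge1/4-2\eta-2\sqrt{6\eta}\ge1/8$.

If $X_i$ were independent of $\Pi$, it would lie in $N$ with probability $\sigma$. Data processing therefore gives $I(X_i;\Pi)\ge\Pr[X_i\in N]\log(1/\sigma)-1$. Summing over the independent $X_i$ and using (9),
$$n\left(\tfrac18\log\tfrac1\sigma-1\right)\le O(q\log D).$$
When $qn/(kD)$ is below a sufficiently small constant, the left side is at least $\frac n{16}\log\frac{kD}{qn}$. This proves (8).

*Conclusion.* Suppose $n\le2\sqrt{kD\log D}$. The first alternative in (8) gives $q\ge cn/(4\log D)$. If it fails, then $\log\frac{kD}{qn}\ge1$, and the second gives $q\ge cn/\log D$. For larger $n$, apply this with $\lfloor2\sqrt{kD\log D}\rfloor$ in place of $n$.

Finally, suppose $n\le D^{1/2-\delta}$. We may assume $q\le n$. The two alternatives then give $q\ge cn$ and $q\ge2c\delta n$ respectively. ∎

## 4 Concluding Remarks

Over an infinite universe, the optimal worst-case expected number of bits for one exact sample from at most $n\ge2$ weights lies between $2n$ and $2n+O(\log^2n)$. Over $[D]$, with no limit on the support, it lies between $\Omega(\sqrt{D/\log D})$ and $O(\sqrt D\log D)$. Both upper bounds are attained in linear expected time with unit-cost real arithmetic.

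We have not closed the gap of $\log^{3/2}D$ in the finite case. The universe required by Theorem 2 is also very large. For $D=n^3$, say, Theorem 3 shows that a constant number of bits per weight is still necessary, but it does not determine the constant.
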